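# A Single Lyapunov Function for Flow-Tracker Dynamics in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touri and Gharesifard proved that gradient feedback with a diminishing step-size steers all outputs of a flow-tracker dynamics to one minimizer of a sum of convex functions. We give a short, self-contained proof of their theorem. The observer errors are dominated by a scalar filter of the step-size, and we add the energy of this filter to the usual squared distance. The sum is non-increasing, and its convergence to zero gives agreement and optimality together. No convolution estimate, perturbed convergence lemma, or separate consensus argument is needed. The same proof covers subgradients and step-sizes that are neither monotone nor bounded.

## 1. Introduction

In consensus-based distributed optimization, agents mix information from their neighbors while descending along the gradients of private cost functions. When the step-size diminishes, convergence is usually proved in two stages. One first estimates the disagreement among the agents, and then treats their average as a perturbed centralized gradient method. We recall the arguments closest to ours.

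*Discrete-time dynamics:* The two-stage analysis is developed in [1, 2] and, for push-sum, in [3]. It combines estimates on geometric convolutions with an almost-monotonicity argument of Robbins–Siegmund or quasi-Fejér type [4, 5]. The double sum in the first stage can be bounded using $2ab\le a^2+b^2$, without monotone step-sizes; see, for example, [6, Lemma S1]. Joint recursions for the consensus and optimality errors of particular algorithms are also known [7].

*Continuous-time dynamics:* Specific flows can be analyzed with Lyapunov functions built from their vector fields [8, 9]. Touri and Gharesifard [10] introduced flow trackers, which are specified only by input-output properties, and proved a convergence theorem for the whole class. Their proof, the only one of that theorem known to us, has four parts after the basic convexity estimate:

1. The observer error, weighted by the step-size, is integrable. This uses a double-integral lemma and the monotonicity of the step-size.
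2. The distance from the average state to each minimizer has a limit, by a comparison of upper and lower limits.
3. Some cluster point of the average state is a minimizer.
4. The observer error tends to zero. This needs a further convolution estimate, which is left to the reader in [10].

General quasi-Fejér theorems in continuous time [11] package parts 2 and 3, but parts 1 and 4 must still be supplied.

### 1.1 Statement of contributions

We prove [10, Theorem 4.1] without parts 1, 2 and 4. What remains is one differentiation and one extraction of a subsequence. The key is to put a bound on the observer error into both the Lyapunov function and its dissipation rate. The subsequence that locates a minimizer then also forces agreement.

The ingredients are classical. The convexity estimate is the one used in [1, 3, 10]. Adding a summable tail to obtain a monotone quantity, and centering it at a cluster point, are standard quasi-Fejér devices [4, 5]. Energies consisting of a squared distance and a remainder are discussed in [11, Section 2]. Dominating unknown stable dynamics by a scalar filter is the "dynamic signal" technique of robust control [12, 13]. Our contribution is their combination in the function (8) below. The proof invokes no result from these works.

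### 1.2 Organization

Sections 2 and 3 fix the notation and the problem. Section 4 states the theorem, and Section 5 records an extension. The proofs are in Section 6, and Section 7 concludes. The Appendix concerns the class of inputs in the definition of a flow tracker.

## 2. Mathematical Preliminaries

Write $[n]=\{1,\dots,n\}$. A matrix $\mathbf x\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$, with average $\bar x=\frac1n\sum_i x_i$. Vectors carry the Euclidean norm and matrices the induced norm, so $\|\mathbf x\|\le\sqrt n\max_i\|x_i\|$.

Solutions of differential equations are locally absolutely continuous functions on $[0,\infty)$. Relations involving time derivatives hold almost everywhere.

## 3. Problem Formulation

Each of $n$ agents knows one function $f_i:\mathbb R^d\to\mathbb R$. Communicating over time-varying directed graphs $\{\mathcal G(t)\}_{t\ge0}$, the agents seek a common minimizer of
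$$F(x)=\sum_{i=1}^n f_i(x).$$

**Assumption 1 (Objective functions).** Each $f_i$ is convex and differentiable, with $\|\nabla f_i\|\le K$ for some constant $K$. The set $X^*$ of minimizers of $F$ is nonempty.

In particular, each $f_i$ is $K$-Lipschitz. We write $F^*=\min F$. The set $X^*$ may be unbounded.

## 4. The Flow-Tracker Approach to Distributed Optimization

In the model of [10], agent $i$ has a state $x_i\in\mathbb R^d$, an auxiliary state $w_i$, an input $u_i\in\mathbb R^d$ and an output $y_i\in\mathbb R^d$, related by
$$
\dot x_i=p_i(t,\mathbf x,\mathbf w,u_i),\qquad
\dot w_i=q_i(t,\mathbf x,\mathbf w),\qquad
y_i=h_i(t,x_i,w_i,u_i).\tag{1}
$$

**Definition 1** ([10]). System (1) is a *distributed flow tracker* with respect to a set $Q$ of initial conditions if it has the following properties.

I. *Distributed:* At time $t$, the maps $p_i,q_i$ involve only agent $i$ and its out-neighbors in $\mathcal G(t)$.

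II. *Average-input tracker:* There is $c_1>0$ such that
$$\dot{\bar x}(t)=c_1\sum_{i=1}^n u_i(t).\tag{2}$$

III. *Average-state observer:* There are $c_2>0$ and $\lambda\in[0,1)$, which may depend on the input, such that solutions starting in $Q$ satisfy, for all $i\in[n]$ and $t\ge0$,
$$\|y_i(t)-\bar x(t)\|\le c_2\Big(\lambda^t\|\mathbf x(0)\|+\int_0^t\lambda^{t-s}\|\mathbf u(s)\|\,ds\Big).\tag{3}$$

In [10], property III is stated for smooth inputs and then applied to the closed-loop input, which need not be smooth. We likewise understand it to cover that input. The Appendix shows that the theorem fails without such a convention.

**Assumption 2 (Step-size).** The function $\alpha:[0,\infty)\to(0,1]$ is non-increasing and square integrable, but not integrable.

**Theorem 4.1** (Touri–Gharesifard [10]). *Let (1) be a distributed flow tracker with respect to $Q$, and let Assumptions 1 and 2 hold. For every solution starting in $Q$ under the feedback*
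$$u_i(t)=-\alpha(t)\nabla f_i(y_i(t)),\tag{4}$$
*there is $x^*\in X^*$ such that $\lim_{t\to\infty}y_i(t)=x^*$ for all $i\in[n]$.*

The proof is in Section 6.1.

## 5. Implications

The applications in [10] to averaging, push-sum and saddle-point dynamics use only the statement of Theorem 4.1, so they are unaffected by the change of proof. The new proof also works under weaker hypotheses.

**Theorem 5.1.** *Let each $f_i$ be convex and $K$-Lipschitz, with $X^*\ne\emptyset$. Let $\alpha:[0,\infty)\to[0,\infty)$ be measurable and square integrable, but not integrable. Suppose that a solution of (1) satisfies (2) and (3) with $u_i=-\alpha g_i$, where $g_i(t)$ is a measurable choice of subgradient of $f_i$ at $y_i(t)$. Then all $y_i(t)$ converge to the same point of $X^*$.*

For example, the step-size may vanish on intervals, oscillate, or have arbitrarily high narrow peaks.

## 6. Technical Details and Proofs

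### 6.1 Proof of Theorem 4.1

Fix a solution and write $g_i=\nabla f_i(y_i)$. Increasing $\lambda$ preserves (3), so we may assume that $\lambda=e^{-\mu}$ with $0<\mu<\infty$. Define
$$r(t)=\lambda^t+\mu\int_0^t\lambda^{t-s}\alpha(s)\,ds>0,\qquad\text{so that}\qquad \dot r=\mu(\alpha-r).\tag{5}$$
Since $\|\mathbf u\|\le\sqrt nK\alpha$, inequality (3) gives
$$\|y_i-\bar x\|\le Cr,\qquad C=c_2\big(\|\mathbf x(0)\|+\sqrt nK/\mu\big).\tag{6}$$

Let $z\in X^*$. By convexity, and then by the Lipschitz bound and (6),
$$
\langle g_i,z-\bar x\rangle
\le f_i(z)-f_i(y_i)+\langle g_i,y_i-\bar x\rangle
\le f_i(z)-f_i(\bar x)+2KCr.\tag{7}
$$
Set $M=2nKC+1$ and consider the nonnegative, locally absolutely continuous function
$$
V_z(t)=\frac{\|\bar x(t)-z\|^2}{2c_1}+M\left(\frac{r(t)^2}{2\mu}+\int_t^\infty\alpha(s)^2\,ds\right).\tag{8}
$$
Differentiate using (2) and (5), and then apply (7) and $r^2+\alpha^2\ge2\alpha r$:
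$$
\begin{aligned}
\dot V_z&=\alpha\sum_{i=1}^n\langle g_i,z-\bar x\rangle+M(\alpha r-r^2-\alpha^2)\\
&\le\alpha\big(F^*-F(\bar x)+2nKCr\big)-M\alpha r\\
&=-\alpha\big(F(\bar x)-F^*+r\big).
\end{aligned}\tag{9}
$$
Thus $V_z$ is non-increasing for every $z\in X^*$. In particular, $\bar x$ is bounded.

The nonnegative quantity $F(\bar x)-F^*+r$ tends to zero along some sequence $t_k\to\infty$, since otherwise (9) and $\int_0^\infty\alpha=\infty$ would make $V_z$ negative. Hence $F(\bar x(t_k))\to F^*$ and $r(t_k)\to0$. After passing to a subsequence, $\bar x(t_k)$ converges to a point $x^*$, which lies in $X^*$ by continuity of $F$.

All three terms of $V_{x^*}(t_k)$ now tend to zero. Since $V_{x^*}$ is non-increasing, $V_{x^*}(t)\to0$ as $t\to\infty$. By (8), $\bar x(t)\to x^*$ and $r(t)\to0$. By (6), $y_i(t)\to x^*$ for every $i\in[n]$. ∎

### 6.2 Proof of Theorem 5.1

A subgradient $g$ of $f_i$ at $y$ satisfies $\|g\|^2\le f_i(y+g)-f_i(y)\le K\|g\|$, so $\|g\|\le K$. Therefore (6) and (7) remain valid. The only properties of $\alpha$ used in Section 6.1 are nonnegativity, square integrability (which implies local integrability) and non-integrability. That proof thus applies unchanged. ∎

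## 7. Conclusions and future work

The convergence of flow trackers under gradient feedback follows from the single inequality (9), with agreement obtained as part of the conclusion $V_{x^*}\to0$. The network enters only through (2) and the scalar bound (6). It would be interesting to find an equally explicit energy for observers that forget their past more slowly than exponentially.

## Appendix

This example is not used in the proofs. It shows that requiring (3) only for smooth inputs, with input-dependent constants, would not suffice for Theorem 4.1.

Take $n=d=1$, $f_1(y)=\sqrt{1+y^2}$ and $\alpha(t)=1/\max\{1,t\}$. Put $\xi(t)=1-2^{-1/2}\int_0^t\alpha(s)\,ds$ and consider
$$
\dot x=u,\qquad \dot w=|x-\xi(t)|,\qquad y=x+(1-\xi(t))\max\{0,1-tw\},\qquad Q=\{(1,0)\}.
$$
Properties I and II hold. If $u$ is smooth, then $x\not\equiv\xi$, because $\xi$ is not twice differentiable at $t=1$. The non-decreasing function $w$ is then eventually positive, so the continuous function $y-x$ vanishes for all large $t$. Hence (3) holds with $\lambda=1/2$ and some $c_2$ depending on $u$.

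Under the feedback (4), however, $(x,w,y)=(\xi,0,1)$ is a solution, whereas $X^*=\{0\}$.
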